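\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\colgen}{\texttt{col-gen}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\title{An Exponential Lower Bound for Column Generation\\
and its Approximation Ratio for Bin-Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gilmore--Gomory column generation is the standard practical method for solving
the configuration LP of bin-packing. We show that it is not polynomial, and that
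the approximation ratio it guarantees in polynomially many iterations is
exactly $3/2$. From the usual initial columns, it reaches ratio $3/2$ within
$m^2/4$ iterations, where $m$ is the number of item types. On the other hand,
there are instances with $n$ items where the ratio is still $3/2-o(1)$ after
$2^{n^{\Omega(1)}}$ iterations. This happens even though every knapsack problem
is solved exactly, no column is discarded, and no tie occurs in the dual
solution or in the choice of column. We also show that predicting which columns
get generated is PSPACE-hard.
\end{abstract}

\section{Introduction}

Many linear programs (LPs) in operations research have few constraints but far
too many variables to write down. They are usually solved by \emph{column
generation}: solve the LP over a small pool of columns, use the dual solution
as prices to find the best missing column, add it to the pool, and repeat
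\cite{ld}. The best-known application of this method, due to Gilmore and Gomory
\cite{gg}, is to bin-packing with multiplicities, also called cutting stock.

\begin{definition}
A bin-packing instance has $m$ item types. There are $b_i\ge1$ items of type
$i$, each of size $s_i\in(0,1]$, and $n=\sum_i b_i$. A \emph{configuration} is a
vector $a\in\mathbb{Z}^m_{\ge0}$ with $s^Ta\le1$. The \emph{configuration LP}
has a variable $x_a$ for each configuration:
\[ \min \sum_a x_a \textrm{ where } \sum_a x_a\,a\ge b \textrm{ and } x\ge0. \]
Denote its optimum by $\LP$ and its integral optimum by $\OPT$.
\end{definition}

For this LP, finding the best column is a knapsack problem. Theoretical
algorithms use the same knapsack oracle, but choose the prices differently.
Karmarkar and Karp \cite{kk} use the ellipsoid method, and Plotkin, Shmoys and
Tardos \cite{pst} use exponential weights. Sharma \cite{sharma} adapts the
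latter to any $\eta$-approximate knapsack algorithm, and gets ratio
$(1+\eps)/\eta$ with $\widetilde O(mn/(\eta\eps^3))$ calls to it.

Does the method used in practice have such a guarantee? It has long been
observed to converge slowly on some inputs \cite{ld}. However, we know of no
previous superpolynomial lower bound on its number of iterations for
bin-packing, even for solving the LP exactly.

We show that it has no such guarantee, even with an exact knapsack oracle, and
we find the ratio at which it gets stuck. Column generation always reaches
$3/2$ quickly, and it can take exponentially long to reach any smaller constant.

\subsection{Formal Statement of Our Results}

\paragraph{Preliminaries:}
\begin{itemize}
\item $e_i$ is the unit vector of type $i$.
\item The configurations $\floor{1/s_i}e_i$ are called \emph{pure}.
A \emph{pool} is a set of configurations that includes all pure ones.
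\item For a pool $S$, let $Y(S)=\{y\ge0: a^Ty\le1 \textrm{ for all } a\in S\}$
and $\val(S)=\max_{y\in Y(S)}b^Ty$. By duality, $\val(S)$ is the optimum of the
configuration LP restricted to the columns in $S$.
\item We call $y_i$ the \emph{price} of type $i$, and $a^Ty$ the price of $a$.
\item The \emph{cap} of type $i$ is $u_i=1/\floor{1/s_i}$. Every $y\in Y(S)$
satisfies $y\le u$. Type $i$ is \emph{on} if $y_i=u_i$.
\end{itemize}

\begin{algorithm}[H]
\caption{\colgen$(s,b)$}
\begin{algorithmic}[1]
\State Let $S$ be the set of pure configurations.
\Loop
\State Find $y\in Y(S)$ that maximizes $b^Ty$.
\State Find a configuration $a$ that maximizes $a^Ty$. \Comment{knapsack problem}
\State If $a^Ty\le1$, return $S$. Otherwise add $a$ to $S$.
\EndLoop
\end{algorithmic}
\end{algorithm}

An \emph{iteration} is a pass through the loop that adds a configuration. It is
\emph{tie-free} if both $y$ and $a$ are unique. All implementations of \colgen{}
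agree on tie-free iterations, whichever exact solvers they use.

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ and an infinite family of instances, with $n$
items and $\poly(n)$-bit sizes, on which \colgen{} begins with at least
$2^{n^\gamma}$ tie-free iterations, and after these iterations
\[ \val(S)\ge(3/2-n^{-\gamma})\,\OPT\ge(3/2-n^{-\gamma})\,\LP. \]
\end{theorem}

\begin{theorem}\label{thm:upper}
On every instance, \colgen{} has $\val(S)\le(3/2)\LP$ after at most $m^2/4$
iterations. If the knapsack problems are only solved $\eta$-approximately,
where $\eta\in(0,1]$, the same holds with ratio $3/(2\eta)$.
\end{theorem}

Here $n$ counts items with multiplicity, so Theorem~\ref{thm:lower} applies even
when the items are listed one by one. Its instances have $b_i\ge\floor{1/s_i}$.
Hence it also applies when configurations must satisfy $a\le b$, as in
\cite{sharma}. Since only calls to the oracle are counted, the theorem does not
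rely on any complexity assumption.

If we only ask for termination and fix a tie-breaking rule, a much simpler
instance gives a better exponent.

\begin{theorem}\label{thm:simple}
Suppose ties in the knapsack problem are broken in favour of the fullest bin.
For every even $m\ge4$, there is an instance with $m$ types and
$O(m\log m)$-bit numbers on which \colgen{} makes at least $2^{m/2}$ iterations.
\end{theorem}

\subsection{Descent Processes}

We derive Theorem~\ref{thm:lower} from a more general fact: \colgen{} can be
made to carry out a large class of computations. We identify bit strings with
integers, most significant bit first. For a string $\sigma$, let $\sigma_{<j}$
be its first $j-1$ bits.

\begin{definition}[Descent process]
A \emph{rule} is a function $J:\{0,1\}^k\to\{1,\ldots,k,\bot\}$ such that
$J(\sigma)=j\neq\bot$ implies $\sigma_j=1$. Its \emph{descent process} starts in
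state $1^k$. In state $\sigma$, it stops if $J(\sigma)=\bot$. Otherwise, for
$j=J(\sigma)$, it moves to the state $\sigma_{<j}\,0\,1^{k-j}$. This step has
\emph{label} $(j,\sigma_{<j})$.
\end{definition}

\begin{theorem}\label{thm:sim}
Fix a constant $\kappa$ and let $k$ be sufficiently large. Given a circuit of
size at most $k^\kappa$ for a rule $J$, we can compute in $\poly(k)$ time an
instance with $k\le n\le\poly(k)$ and $b_i\ge\floor{1/s_i}$ for all $i$, and a
number $T_0$, with the following properties. Let $T$ be the number of steps of
the descent process.
\begin{itemize}
\item Each possible label $(j,\pi)$ has its own configuration $C[j,\pi]$,
computable in $\poly(k)$ time.
\item \colgen{} begins with $T_0+T$ tie-free iterations. The first $T_0$ of them
add no configuration of the form $C[j,\pi]$. For $1\le t\le T$, iteration
$T_0+t$ adds $C[j,\pi]$, where $(j,\pi)$ is the label of step $t$.
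\item After these iterations, $\val(S)\ge(3/2-3/k)\OPT$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:pspace}
Given an instance, a configuration $C$ and a number $T'$ in binary, it is
PSPACE-hard to decide whether \colgen{} adds $C$ in its first $T'$ iterations,
even if they are promised to be tie-free.
\end{theorem}

\subsection{Organization of This Paper}

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.
Section~\ref{sec:prior} relates our results to what is known about other LP
algorithms. Section~\ref{sec:greedy} shows how to control the dual solution and
proves Theorem~\ref{thm:simple}. Section~\ref{sec:sim} proves
Theorem~\ref{thm:sim} and deduces Theorems~\ref{thm:lower}
and~\ref{thm:pspace}. Section~\ref{sec:future} lists open questions.

\section{Reaching Ratio $3/2$}\label{sec:upper}

Call a type \emph{large} if its size exceeds $1/2$. Since
$s_i>1/(\floor{1/s_i}+1)$, every type satisfies
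\begin{equation}\label{eq:cap} u_i<(1+u_i)s_i. \end{equation}

\begin{lemma}\label{lem:pair}
Let $0\le y\le u$, and let $a$ be a configuration with $a^Ty>3/2$. Then $a$
contains a large type $L$ and a non-large type $i$ such that $y_L+y_i>1$.
\end{lemma}
\begin{proof}
A non-large type has $u_i\le1/2$, so $y_i<(3/2)s_i$ by \eqref{eq:cap}. Hence $a$
contains a large item $L$. Let $\xi=1-y_L\ge0$. The other items of $a$ have
total size less than $1/2$ and total price more than $1/2+\xi$. So one of them
has $y_i>(1+2\xi)s_i$. By \eqref{eq:cap}, $u_i>2\xi$. Therefore
$y_i>s_i>u_i/2>\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose the knapsack algorithm returns a configuration of price more than
$3/2$, and take $L$ and $i$ from Lemma~\ref{lem:pair}. Since $y\in Y(S)$, no
configuration in $S$ contains both $L$ and $i$. After this iteration, one does.
There are at most $m^2/4$ pairs of a large and a non-large type.

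So after at most $m^2/4$ iterations, the knapsack algorithm returns a
configuration of price at most $3/2$. At that point $(2\eta/3)y$ is feasible for
the dual of the full configuration LP (this scaling is Farley's bound
\cite{farley}). Thus $\val(S)=b^Ty\le 3\LP/(2\eta)$. Adding configurations never
increases $\val(S)$.
\end{proof}

\section{Comparison with Prior Work}\label{sec:prior}

\subsection{Ellipsoid and Plotkin-Shmoys-Tardos Algorithms}

The algorithms of \cite{kk,pst,sharma} reach ratio $1+\eps$ with polynomially
many knapsack calls. So the configuration LP of our instances is easy to
approximate, and the failure of \colgen{} is caused entirely by its choice of
prices. Oracle lower bounds for packing and covering LPs, such as those of Klein
and Young \cite{ky} and Diakonikolas and Kornowski \cite{dk}, apply to whole
classes of algorithms but are only polynomial.

\subsection{Kelley's Algorithm}

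In the dual space, \colgen{} is Kelley's cutting-plane method \cite{kelley}.
That method is known to need exponentially many steps on some convex functions
\cite[Section 3.3]{nesterov}. Zhang and Sandholm \cite{zs} give exponential
lower bounds for the related double oracle algorithm for games. These examples
are free to design the set of cuts. In bin-packing, the cuts are all the
non-negative integer solutions of one inequality, and Theorem~\ref{thm:upper}
shows that this does limit how badly the method can behave.

Slow convergence of column generation is often attributed to degeneracy and
oscillating prices, and there are many practical remedies \cite{dumerle,bdv,msd}.
In our instances the optimal prices are unique, so choosing carefully among
optimal dual solutions cannot help.

\subsection{Simplex Algorithm}

Theorems~\ref{thm:lower} and~\ref{thm:simple} are analogues of the Klee--Minty
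example \cite{km}. Theorem~\ref{thm:pspace} is an analogue of the hardness of
predicting the simplex algorithm \cite{apr,ds,fs}. In those constructions,
polynomially many columns enter and leave the basis over and over. This cannot
slow down \colgen{}, which optimizes over all the columns it has seen. We need a
new column in every iteration.

We borrow two standard tools. One is the evaluation of Boolean circuits by LPs
and by greedy algorithms \cite{dlr,cook}. The other is the Chinese remainder
code (see \cite{grs}).

\section{Greedy Prices}\label{sec:greedy}

\subsection{The Greedy Vector}

\begin{definition}
Fix an order of the types. The \emph{greedy vector} $\yhat$ of a pool $S$ is
obtained by starting from $y=0$ and raising each coordinate in turn as far as
possible within $Y(S)$. A configuration $a\in S$ \emph{restricts} type $i$ if,
on $i$'s turn, raising $y_i$ to $u_i$ would make $a^Ty>1$. It is \emph{tight} if
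$a^T\yhat=1$. Let $Y_r(S)$ be the set of vectors in $Y(S)$ that agree with
$\yhat$ on the first $r$ types.
\end{definition}

A type that no configuration restricts is on in $\yhat$.

\begin{lemma}\label{lem:greedy}
Number the types in the fixed order. Suppose every non-pure configuration in $S$
has at most $M$ items of type $i$. Let $w\ge0$ satisfy $w_i>M\sum_{l>i}w_l$.
Then every maximizer of $w^Ty$ over $Y_{i-1}(S)$ lies in $Y_i(S)$.
\end{lemma}
\begin{proof}
Let $y\in Y_{i-1}(S)$. Since $Y(S)$ is closed under decreasing coordinates
towards zero, $y_i\le\yhat_i$. Suppose $\Delta=\yhat_i-y_i>0$. Define $y'$ by
raising $y_i$ to $\yhat_i$ and replacing $y_l$ by $\max(0,y_l-M\Delta)$ for all
$l>i$. Then $w^Ty'>w^Ty$.

It remains to check $a^Ty'\le1$ for each $a\in S$ with $a_i>0$. If $y'$ vanishes
on all the later types in $a$, then $a^Ty'\le a^T\yhat\le1$. Otherwise $a$ is
not pure, and the price of one of its later types fell by
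$M\Delta\ge a_i\Delta$. So $a^Ty'\le a^Ty\le1$.
\end{proof}

\subsection{A Binary Counter}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Let $k=m/2$. Let $p_1<\cdots<p_k$ be the first $k$ primes above $2k$, and let
$Q$ be their product. Set $\alpha_c=1$ for $c<k$. Let $\alpha_k$ be the least
integer for which $\sum_c\alpha_c/p_c>1$, and write this sum as $1+\nu$. Then
$1\le\alpha_c<p_c$ for all $c$. Also $\nu\le1/p_k$, and this is strict because
the denominator of $\nu$ is divisible by $p_1$. With $\tau=1/(2Q)$, we get
$\nu+\tau<1/p_k$.

The types, in order, are $f_1,\ldots,f_k,x_1,\ldots,x_k$, with sizes
\[ s_{f_c}=\frac1{(1+\nu+\tau)p_c},\qquad s_{x_c}=\frac1{(1+\nu)p_c}. \]
Both $f_c$ and $x_c$ have cap $1/p_c$. The $i^{\textrm{th}}$ type has
$b_i=(p_k+1)^{m+1-i}$. By Lemma~\ref{lem:greedy} with $M=p_k$, the greedy vector
is the unique optimal $y$ for every pool.

For $\sigma\in\{0,1\}^k$, let $C_\sigma$ contain, for each $c$, $\alpha_c$ items
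of type $x_c$ if $\sigma_c=1$, and $\alpha_c$ items of type $f_c$ otherwise.
This is a configuration. Suppose the non-pure configurations in $S$ are
$\{C_\rho:\rho>\sigma\}$. We show that the next iteration adds $C_\sigma$, which
proves the theorem.

We claim that in $\yhat$, every $f_c$ is on, and $x_j$ has price
$1/p_j-(1-\sigma_j)\nu/\alpha_j$. Each term $\alpha_c/p_c$ exceeds $\nu$, so
$C_\rho$ can only restrict its last type. This is $x_j$, where $j$ is the
position of the last 1 in $\rho$. Now use induction on $j$. If some $c<j$ has
$\rho_c=1$ and $\sigma_c=0$, then the price of $C_\rho$ is already lower by
$\nu$, so $C_\rho$ does not restrict $x_j$. Otherwise, $\rho>\sigma$ forces
$\rho_{<j}=\sigma_{<j}$ and $\sigma_j=0$. Conversely, if $\sigma_j=0$, then
$\rho=\sigma_{<j}10^{k-j}$ exceeds $\sigma$, and $C_\rho$ limits the price of
$x_j$ to exactly $1/p_j-\nu/\alpha_j$. This proves the claim.

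For any configuration $a$, the number $a^Tu$ is a multiple of $1/Q$ and is at
most $1+\nu+\tau$. So $a^T\yhat\le a^Tu\le1+\nu$, and $C_\sigma$ attains this
bound. A configuration that attains it uses only types that are on, and has
$a_{f_c}+a_{x_c}\equiv\alpha_c\pmod{p_c}$ for all $c$. As $\alpha_c<p_c$ and the
totals agree, these congruences are equalities. Since $x_c$ is larger than
$f_c$, the fullest such configuration is $C_\sigma$.
\end{proof}

\section{Simulating a Descent Process}\label{sec:sim}

In the counter above, the best configuration has price only $1+\nu$, so the pool
is nearly optimal from the start. To keep the ratio near $3/2$, we need
exponentially many useless configurations of price nearly $3/2$.

Our instance consists mostly of a type $L$ of size just over $1/2$ and a small
filler type $f$. One configuration, $L$ topped up with fillers, nearly suffices
to solve it. But \colgen{} will always find a slightly better one: $L$ together
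with a codeword made of rare small items. Different codewords barely overlap, so
old ones do not lower the price of new ones. A circuit switches on the right
codeword, and we make \colgen{} build this circuit in its first $T_0$ iterations.

\subsection{The Item Types}

\paragraph{Classes.}
There are $K=2k^2$ \emph{classes}, split into blocks $1,\ldots,k$ of $2k$
classes each. Assign the first $K$ primes above $2kK$ to the classes, and let
$p_c$ be the prime of class $c$. Let $\alpha_c=\floor{p_c/(2K)}$ and
$R=\sum_c\alpha_c/p_c$. Then
\begin{equation}\label{eq:weights}
\frac{1-1/k}{2K}<\frac{\alpha_c}{p_c}<\frac1{2K},
\qquad \frac12-\frac1{2k}<R<\frac12.
\end{equation}
For each \emph{level} $j\in\{1,\ldots,k\}$, there is a \emph{bit type} $x_j$,
which belongs to the last class of block $j$. For each of the other $K-1$
classes $c$ and each residue $r$ modulo $p_c$, there is a \emph{code type}
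$z[j,c,r]$ of level $j$, which belongs to class $c$. It is a \emph{head} if $c$
is in block $j$, and a \emph{tail} otherwise. No other type belongs to a class.

\paragraph{The circuit.}
Let $x_0$ be a type that stands for the constant 1. Take a circuit of two-input
NAND gates, with inputs $x_0,x_1,\ldots,x_k$, whose output gates are the code
types. The two inputs of a gate may coincide, and output gates feed no other
gate. When $(x_1,\ldots,x_k)=\sigma$, we require that
\begin{itemize}
\item a head $z[j,c,r]$ evaluates to 1 iff $\sigma_{<j}\equiv r\pmod{p_c}$,
\item a tail $z[j,c,r]$ evaluates to 1 iff $\sigma_{<j}\equiv r\pmod{p_c}$ and
$J(\sigma)=j$.
\end{itemize}
The heads of level $j$ are computed from $x_0,\ldots,x_{j-1}$ by a separate
subcircuit $H_j$. The whole circuit has size $\poly(k)$. Every gate is a type,
and every gate has its own \emph{buffer} type.

The inputs, gates and buffers are the \emph{logic types}. Order them as
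$x_0,H_1,x_1,H_2,x_2,\ldots,H_k,x_k$, followed by the gates that compute the
tails. Gates appear in topological order, each directly after its buffer. Number
the logic types $1,\ldots,N$ in this order, and let $D=2kN+1$.

\paragraph{Small types.}
The \emph{small types} are the logic types, the filler $f$, a dummy $o$, and
\emph{link types} $v_0,\ldots,v_D$. (The link types only serve to keep $n$
polynomial.) Each small type $i$ gets its own prime $\ell_i$. Let $\ell_f$ be
the first prime above $100D\max_cp_c$, and use the first primes above $10\ell_f$
for the others. Define
\[ u_i=\begin{cases}1/(p_c\ell_i)&\textrm{if $i$ belongs to class $c$,}\\
1/\ell_i&\textrm{if $i$ belongs to no class.}\end{cases} \]
Let $A$ be the maximum of $1/u_i$ over small types, let $Q$ be the product of
all the primes $p_c$ and $\ell_i$, and let $\tau=1/(4AQ)$. By Chebyshev's bounds
on primes, $A\le\poly(k)$. A tail $i$ in class $c$ has size
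$s_i=u_i-\tau/(\alpha_c\ell_i)$. Every other small type has size $s_i=u_i$.
Since $\tau<u_i^2/(1+u_i)$, the cap of type $i$ is indeed $u_i$.

A \emph{load} is a configuration $a$ that has only small types. Its
\emph{weight} is $u^Ta$. The price of a load is at most its weight, with
equality iff all its types are on.

\paragraph{Main configurations.}
The type $L$ has size $s_L=1-R+(K-2k)\tau>1/2$. For a label $(j,\pi)$, choose
one type $i$ from each class $c$: the bit $x_j$ from its class, and
$z[j,c,\pi\bmod p_c]$ from every other class. Let $a[j,\pi]$ have
$\alpha_c\ell_i$ items of each chosen type. It has weight $R$. It has $K-2k$
tail types, so its size is exactly $1-s_L$. The \emph{main configuration} of the
label is $C[j,\pi]=e_L+a[j,\pi]$.

\paragraph{Setup configurations.}
Let $\omega=u_f$, $E=\lceil\ell_f/(4k)\rceil$ and $\delta=E\omega$. Then
$E\ge20D$ and $1/(4k)\le\delta\le1/(3k)$. For a small type $i\neq f$, write
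$[W]_i=\floor{W\omega/u_i}e_i$. Since $u_i<\omega/10$, the weight of $[W]_i$ is
between $(W-0.1)\omega$ and $W\omega$. Let $V_d=[17D-d]_{v_d}$. The \emph{setup
loads} are the following.
\begin{itemize}
\item The initial load is $Ee_f+[40D]_o$.
\item For $d=1,\ldots,D$, the link load $a^d$ is $(E-20D)e_f+2V_{d-1}+V_d$. If
$d=2ki+1$ for a logic type $i$, it also has one item of type $i$.
\item For each gate $g$, with inputs $i,i'$ and buffer $\beta$, the gate load is
\[ (E-20D)e_f+[9D]_i+[9D]_{i'}+[3D+g]_\beta+e_g. \]
\end{itemize}
In units of $\omega$, their weights are within $0.3$ of $E+40D$, $E+31D-3d+2$
and $E+D+g$, respectively. So all weights are below $1/k$, and they strictly
decrease along the following \emph{setup order}: the initial load, the link
loads by increasing $d$, and the gate loads by decreasing $g$. Let $T_0$ be the
number of setup loads.

Each setup load $a$ has its own \emph{trigger} type $t$, of size
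$1-s_L-s^Ta\in(1/3,1/2)$ and cap $1/2$. Its \emph{setup configuration} is
$e_L+e_t+a$.

The order of the types for the greedy vector is: $f$, $L$, the logic types,
$v_D,\ldots,v_0$, $o$, and the triggers. We choose $b$ in
Section~\ref{sec:demands}.

\begin{lemma}\label{lem:fit}
Let $a$ and $a'$ be loads.
\begin{enumerate}
\item[(a)] If $s^Ta'\le s^Ta$, then $u^Ta'\le u^Ta$. Also,
$u^Ta'\le s^Ta'+1/(2Q)$ always holds.
\item[(b)] If $a$ is a setup load and $u^Ta'=u^Ta$, then $a'=a$.
\item[(c)] If $u^Ta'=R$, then all types of $a'$ belong to classes, and
$\sum_{i\in c}a'_i/\ell_i=\alpha_c$ for each class $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A load has at most $2A$ items, so its weight minus its size lies in
$[0,2A\tau]=[0,1/(2Q)]$. Weights are multiples of $1/Q$, which gives the claim.

(b) The integer $Qu_i$ is divisible by $\ell_{i'}$ for every $i'\neq i$, and not
by $\ell_i$. So loads of equal weight satisfy $a'_i\equiv a_i\pmod{\ell_i}$ for
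all $i$. A setup load has $a_i<\ell_i$ for all $i$. For a type without a class,
this is because $a_iu_i<1$. A code type has $a_i\le1$, and a bit type in class
$c$ has $a_iu_i\le18D\omega<1/p_c$. Thus $a'\ge a$, and equal weights give
$a'=a$.

(c) Comparing $a'$ with any $a[j,\pi]$ as in (b) shows that $\ell_i$ divides
$a'_i$ for all $i$. As $R<1$, types without a class do not occur. The integers
$n_c=\sum_{i\in c}a'_i/\ell_i$ satisfy $\sum_cn_c/p_c=\sum_c\alpha_c/p_c<1$.
Hence $n_c\equiv\alpha_c\pmod{p_c}$ and $n_c<p_c$, so $n_c=\alpha_c$.
\end{proof}

\subsection{Computing the Greedy Prices}

The \emph{intended sequence} consists of the setup configurations in setup
order, followed by the main configurations of the steps of the descent process.
An \emph{intended pool} consists of the pure configurations and an initial
segment of this sequence.

\begin{lemma}\label{lem:setup}
The greedy vector of an intended pool $S$ has the following properties.
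\begin{enumerate}
\item[(a)] The types $f$ and $v_D$ are on. If $S$ has only pure configurations,
then $\yhat=u$. Otherwise $\yhat_L=1-\delta$.
\item[(b)] If link configuration $d$ is in $S$, it restricts neither $v_d$ nor
any logic type. It is tight, and its trigger has price 0.
\item[(c)] If the configuration of gate $g$ is in $S$, it is tight and does not
restrict the inputs of $g$. If both inputs are on, then $\yhat_g=0$. If an input
has price 0, this configuration does not restrict $g$.
\item[(d)] If a setup configuration is not in $S$, then its trigger and all the
types in its load are on.
\end{enumerate}
\end{lemma}
\begin{proof}
If $S$ has only pure configurations, then $\yhat=u$ and we are done. Otherwise
$S$ has the initial configuration. It has $E$ fillers, and no other non-pure
configuration in $S$ has more. So $f$ is on and $\yhat_L=1-\delta$. After the
turns of $f$ and $L$, each link or gate configuration has $20D\omega$ left for
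its other items. We measure prices in units of $\omega$.

(b) The logic item (if any) and $V_d$ come first, and use at most $17D+0.1<20D$.
So they are not restricted. In particular $v_D$ is on, which completes (a). Next
comes $v_{d-1}$, which no other configuration restricts. The weight of
$2V_{d-1}$ exceeds $20D$, so it uses up all that is left.

(c) The inputs come first and use at most $18D$. The buffer is next, and by (b)
no other configuration restricts it. If both inputs are on, the buffer uses up
all that is left, because the three together weigh at least $21D-0.3$. Then
$\yhat_g=0$. If an input has price 0, the inputs, the buffer and $g$ use at most
$13D+0.1$. Finally, the trigger takes whatever is left.

(d) An absent configuration's trigger occurs in no non-pure configuration of
$S$. Suppose link configuration $d$ is absent. Then so are the later link
configurations and all gate and main configurations. By (b), nothing restricts
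$v_{d-1}$, $v_d$ or a logic type. Suppose the configuration of gate $g$ is
absent. Then so are those of all gates $g'<g$, and all main configurations. So
in the non-pure configurations of $S$, the type $g$, its buffer and its inputs
occur only in link loads or as inputs of other gates. By (b) and (c), they are
not restricted.
\end{proof}

\begin{lemma}\label{lem:state}
Let $S$ be the intended pool that has all setup configurations and the main
configurations of the first $t\ge0$ steps. Let $\sigma$ be the state after these
steps. Then in the greedy vector:
\begin{itemize}
\item a code type that evaluates to 0 on $\sigma$ has price 0,
\item if $\sigma_j=1$, then $x_j$ and all code types of level $j$ that evaluate
to 1 on $\sigma$ are on.
\end{itemize}
\end{lemma}
\begin{proof}
We first show, by induction on $t$, that for every level $j$,
\begin{equation}\label{eq:inv}
C[j,\sigma_{<j}]\in S\iff\sigma_j=0.
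\end{equation}
This holds for $t=0$. A step at level $j^*$ changes neither side for $j<j^*$,
and makes both sides true for $j=j^*$. For $j>j^*$, the new state has
$\sigma_j=1$. Its prefix $\sigma_{<j}$ is smaller than the corresponding prefix
of every earlier state, so $C[j,\sigma_{<j}]\notin S$.

Now follow the greedy procedure through the logic types. Along with the lemma,
we prove by induction that every input and every non-output gate is on if it
evaluates to 1 on $\sigma$, and has price 0 otherwise. Nothing restricts $x_0$.
On the turn of a gate, its inputs have the right prices. So by
Lemma~\ref{lem:setup}, the gate gets price 0 if it evaluates to 0, and otherwise
only main configurations can restrict it. Bit types, too, can only be restricted
by main configurations. This settles the non-output gates.

Consider the types of level $j$. The main configurations that contain them are
the $C[j,\pi]$, and each has $\delta$ left after the turn of $L$. Suppose
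$\pi\neq\sigma_{<j}$. Then $0<|\pi-\sigma_{<j}|<2^k$, so fewer than $k$ of the
primes $p_c$ divide $\pi-\sigma_{<j}$. Thus fewer than $k$ code types in
$a[j,\pi]$ evaluate to 1. By \eqref{eq:weights}, they and $x_j$ contribute a
weight of less than $k/(2K)\le\delta$. The other types in $a[j,\pi]$ stay at
price 0. So $C[j,\pi]$ restricts neither $x_j$ nor a code type that evaluates
to 1.

If $\sigma_j=1$, we are done by \eqref{eq:inv}. If $\sigma_j=0$, then
$C[j,\sigma_{<j}]\in S$. Its $2k-1$ heads evaluate to 1, precede $x_j$, and are
restricted by no other configuration. By \eqref{eq:weights}, they contribute a
weight of more than $(2k-1)(1-1/k)/(2K)>1/(3k)\ge\delta$. So they use up all of
$\delta$, and $x_j$ gets price 0.
\end{proof}

\subsection{Solving the Knapsack Problems}

\begin{lemma}\label{lem:knapsack}
Let $S$ be an intended pool that does not contain the whole intended sequence,
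and let $C$ be the next configuration in the sequence. Under the greedy prices,
$C$ is the unique configuration of maximum price, and its price exceeds 1.
\end{lemma}
\begin{proof}
If $C$ is a setup configuration with load $a$, its price is
$\yhat_L+1/2+u^Ta$ by Lemma~\ref{lem:setup}(d). If $C$ is a main configuration,
its price is $\yhat_L+R$ by Lemma~\ref{lem:state}. In both cases it is at least
$\yhat_L+R>1.4$. Let $C'$ be a configuration whose price is at least that of
$C$. We show that $C'=C$.

A configuration has at most two triggers, and the price of a trigger exceeds its
size by at most $1/6$. So by Lemma~\ref{lem:fit}(a), a configuration without $L$
has price at most $4/3+1/(2Q)<1.4$. Hence $C'$ consists of $L$, at most one
trigger, and a load $a'$.

If $C'$ has no trigger, then $u^Ta'\le R$ by Lemma~\ref{lem:fit}(a). If it has
the trigger of a setup load $a''$, then $u^Ta'\le u^Ta''<1/k$ by the same lemma.
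In this case the setup configuration of $a''$ is not in $S$. Otherwise the
trigger would have price at most $\delta$, and $C'$ would have price at most
$\yhat_L+\delta+1/k<\yhat_L+R$.

\emph{Case 1: $C$ is a setup configuration with load $a$.} As $R<1/2$, $C'$ must
have a trigger, so its price is at most $\yhat_L+1/2+u^Ta'$. Among the setup
loads whose configurations are not in $S$, the load $a$ is strictly the
heaviest. So $a''=a$ and $u^Ta'=u^Ta$. By Lemma~\ref{lem:fit}(b), $C'=C$.

\emph{Case 2: $C=C[j,\sigma_{<j}]$, where $\sigma$ is the current state and
$j=J(\sigma)$.} All setup configurations are in $S$, so $C'$ has no trigger.
Then $a'$ has weight $R$ and all its types are on. For each class $c$, let
$\phi_c$ be the sum of $a'_i/(\alpha_c\ell_i)$ over the tails $i$ in $c$. By
Lemma~\ref{lem:fit}(c), $\phi_c\le1$. The size of $a'$ is
$R-\tau\sum_c\phi_c$, and it fits beside $L$. Therefore
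\[ \sum_c\phi_c\ge K-2k. \]
By Lemma~\ref{lem:state}, the only tails that are on are those of $C$. None of
them is in block $j$. So $\phi_c=0$ for the $2k$ classes of block $j$, and
$\phi_c=1$ for every other class. Hence $C'$ agrees with $C$ outside block $j$.
In each class of block $j$, the type that $C$ uses is the only one that is on.
By Lemma~\ref{lem:fit}(c), $C'=C$.
\end{proof}

\subsection{Choosing the Multiplicities}\label{sec:demands}

We must make the greedy vector the unique maximizer of $b^Ty$. Geometrically
decreasing multiplicities would do this, but $n$ would be exponential. Instead,
the link configurations will cancel all but an exponentially small part of each
logic type's multiplicity.

In the next two displays, ignore the coordinates of $f$ and $L$. Let $G$ be the
sum of all gate configurations. Let $t_d$ be the trigger of the link load $a^d$,
and let $t_0$ be the trigger of the initial load. Define the positive integer
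vector
\[ b'=G+2\sum_{i=1}^Ne_i+3V_0+6\sum_{d=1}^DV_d+\sum_{d=0}^De_{t_d}+e_o. \]
Let $\lambda_d=2+(-1/2)^d$ and $w=\sum_{i=1}^N2^{-2ki-1}e_i$. We have
$2\lambda_1=3$, $\lambda_d+2\lambda_{d+1}=6$ and $\lambda_{2ki+1}+w_i=2$.
Therefore
\begin{equation}\label{eq:decomp}
b'=w+G+\sum_{d=1}^D\Big((a^d+e_{t_d})+(\lambda_d-1)a^d\Big)
+(6-\lambda_D)V_D+(e_o+e_{t_0}),
\end{equation}
and all the coefficients here are positive.

Let $B$ be the sum of the entries of $b'$. Extend $b'$ to $b$ by setting
$b_L=kB$ and $b_f=b_L\floor{(1-s_L)/\omega}$.

\begin{lemma}\label{lem:dual}
For every intended pool $S$, the greedy vector $\yhat$ is the unique maximizer
of $b^Ty$ over $Y(S)$.
\end{lemma}
\begin{proof}
A non-pure configuration in $S$ has at most $E$ fillers and one $L$. We have
$b_f\ge0.4\,b_L/\omega>E(b_L+B)$ and $b_L>B$. By Lemma~\ref{lem:greedy}, every
maximizer lies in $F=Y_2(S)$, where the prices of $f$ and $L$ are fixed. We
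claim that $\yhat$ maximizes each term of \eqref{eq:decomp} over $F$, where each
gate configuration in $G$ counts as a separate term.
\begin{itemize}
\item The term $w$. Since $A<4^k-1$ for large $k$, each logic type has
$w_i>A\sum_{l>i}w_l$. By Lemma~\ref{lem:greedy}, the maximizers of $w^Ty$ over
$F$ are exactly the vectors in $F$ that agree with $\yhat$ on the logic types.
\item A gate configuration, $a^d+e_{t_d}$, or $a^d$. If the corresponding setup
configuration is not in $S$, all the types involved are on, by
Lemma~\ref{lem:setup}(d). If it is in $S$, its constraint bounds the term on
$F$, and $\yhat$ attains the bound by Lemma~\ref{lem:setup}(b) and (c).
\item The term $V_D$. The type $v_D$ is on.
\item The term $e_o+e_{t_0}$. If the initial configuration is not in $S$, both
types are on. If it is, both have price 0 throughout $F$.
\end{itemize}
So $\yhat$ is a maximizer, and any maximizer $y$ agrees with $\yhat$ on the
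value of every term. These values determine $y$. The term $w$ determines the
logic types, and $V_D$ determines $v_D$. The loads $a^D,\ldots,a^1$ then
determine $v_{D-1},\ldots,v_0$ in turn, and the link and gate configurations
determine their triggers. Finally, $o$ and $t_0$ are both on or both at price 0,
as in $\yhat$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
By Lemmas~\ref{lem:knapsack} and~\ref{lem:dual} and induction, \colgen{} adds
the intended sequence, and these $T_0+T$ iterations are tie-free.

All items of types $L$ and $f$ fit in $b_L$ bins, so
$\OPT\le b_L+B=(1+1/k)b_L$. For every intended pool, Lemma~\ref{lem:setup}(a)
and \eqref{eq:weights} give
\[ \val(S)\ge b_L(1-\delta)+b_f\omega
\ge b_L(1-\delta+R-K\tau-\omega)\ge(3/2-1/k)b_L. \]
Hence $\val(S)\ge(3/2-3/k)\OPT$.

Finally, multiply $b$ by $A$, so that $b_i\ge\floor{1/s_i}$ for all $i$. This
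does not change the run of \colgen{}, and it scales both bounds by $A$. The
number of types, all the primes and all the multiplicities are at most
$\poly(k)$. So $k\le n\le\poly(k)$, the sizes have $\poly(k)$ bits, and the
construction takes $\poly(k)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J(\sigma)$ be the position of the last 1 in $\sigma$, and let
$J(0^k)=\bot$. Each step subtracts 1 from $\sigma$, so $T=2^k-1$. In
Theorem~\ref{thm:sim}, $n\le k^\theta$ for some constant $\theta$. Take
$\gamma=1/(2\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
We reduce from evaluating a quantified Boolean formula with $h$ variables. Its
game tree is a complete binary tree of depth $h$, which we evaluate depth-first.

A \emph{slot} is a pair of bits. Both are 1 when the slot is empty. Clearing the
first bit records the value true, and clearing the second records false. The
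state has one slot for the root. Then, for each depth $1,\ldots,h$, it has a
slot for a left child followed by a slot for a right child. Pad it with unused
bits, so that $k$ is large and at least the length of the formula.

The rule stops if the root's slot is full. Otherwise it walks down from the
root, always moving to the first child whose slot is empty. When it reaches a
leaf, or a node both of whose children's slots are full, it computes the value
of that node and selects the bit that records it. This step empties all deeper
slots, as depth-first evaluation requires.

The rule has a circuit of size $\poly(k)$. The process makes one step per node,
so $T=2^{h+1}-1$. It makes a step at level 1 iff the formula is true. Apply
Theorem~\ref{thm:sim}, let $T'=T_0+T$, and let $C$ be the main configuration of
level 1 with the empty prefix.
\end{proof}

\section{Future Work}\label{sec:future}

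We analysed the basic form of column generation, which starts from the pure
configurations, adds one column at a time and re-optimizes fully. Our proofs do
not cover a start from a heuristic packing, adding many columns at once, or
making only one simplex pivot per column as in \cite{gg}. We would especially
like to know whether the dual-optimal inequalities of \cite{bdv} give ratio
$1+\eps$ in $\poly(n,1/\eps)$ iterations.

Our sizes have polynomially many bits, and a tie-free example needs this.
Suppose all sizes are multiples of $1/W$. If a configuration $a$ has more than
$\log_2(W+1)$ types, then two different sets $X,X'$ of its types have the same
total size. (This pigeonhole argument is due to Eisenbrand and Shmonin
\cite{es}.) So $a$ is the midpoint of the configurations
$a\pm(\mathbf 1_X-\mathbf 1_{X'})$, and it cannot be the unique best one. Hence
there are at most $(mW)^{O(\log W)}$ tie-free iterations. We do not know whether
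this can be improved to $\poly(m,W)$.

\end{document}
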